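# The Return of Vacuity for a Categorical Latent Variable under Restricted Sets of Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The imprecise Dirichlet model cannot learn about a categorical variable that is observed with error. The remedy proposed in the literature is to delete its extreme priors. We ask whether the vacuous inferences removed in this way can be brought back by the data, and we find an exact threshold. For a model of strength $s$, posterior inferences stay uniformly away from vacuity if and only if $s\underline P(Z)>|Z|-1$ for every nontrivial event $Z$. Deleting the extreme priors guarantees this only for singletons. With $s\le2$ and four or more categories it cannot hold, so prior intervals of any positive width can be dilated almost to $[0,1]$. For the restriction given by a common lower bound, we compute the largest possible posterior imprecision for all values of the parameters. It follows that the original model, once each category has been observed with certainty, has imprecision at most $s/(s+2)$. This bound is sharp, and it does not depend on the other data or on the number of categories.

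**Keywords.** Imprecise Dirichlet model; Latent variables; Dilation; Log-concave likelihoods.

## 1 Introduction

A subject who knows little about a data-generating process can express this by adopting a set of priors. The conclusions then take the form of probability intervals, whose width shows how much still depends on the prior. For categorical data the standard choice is Walley's *imprecise Dirichlet model* (IDM) [13]. When observations are perfect, its predictive intervals are vacuous at the start and become narrower with every observation.

Piatti, Zaffalon, Trojani and Hutter [8] showed that this behaviour does not survive observation errors. If the variable of interest is latent and the likelihood is strictly positive, the intervals remain vacuous for ever. They trace the failure to the extreme priors of the model. On the basis of preliminary experiments, they suggest excluding these priors by a margin, which may be arbitrarily small, and they note that the choice of the margin lacks a justification. Moral [6] also argues that learning requires non-vacuous prior intervals, and considers a bounded version of the IDM.

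After such a restriction no inference is vacuous a priori. Our question is whether this achievement is permanent. *Can imperfect observations bring the vacuity back, and if they cannot, how much imprecision can they create?*

We answer the first part with a necessary and sufficient condition, made of one inequality for each event. For a binary variable the condition says only that the extreme priors are absent, so any margin works. With three or more categories it says much more. At the usual strengths of the IDM and with at least four categories, no margin works: two fixed Dirichlet priors, as close as we like, can be led by the same data to nearly opposite certainties.

We answer the second part with an exact formula for the most natural restriction, a common lower bound on the Dirichlet parameters. The formula also applies to the unrestricted IDM when a few observations are perfect. Here [8] proves that the posterior intervals are non-vacuous, with a bound that tends to the vacuous one as the sample grows. We obtain the optimal bound that is independent of the sample.

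The widening of intervals under conditioning has been studied as *dilation* by Seidenfeld and Wasserman [12] and, asymptotically, by Herron, Seidenfeld and Wasserman [3]. (Their definition asks for widening under every outcome of an experiment, while we consider one dataset at a time.) Owhadi, Scovel and Sullivan [7] obtain nearly vacuous posteriors from infinite-dimensional classes of priors, in which the worst prior depends on the data. Acemoglu, Chernozhukov and Yildiz [1] show that asymptotic agreement is fragile when the law of the signals is uncertain. In our setting the priors are conjugate and fixed in advance, and the observational process is known. To our knowledge, neither the threshold nor the worst-case imprecision has been determined before.

The positive results rest on the log-concavity of latent-variable likelihoods. We use the localization lemma of Lovász and Simonovits [5], followed by a reduction to exponential weights in the spirit of Kannan, Lovász and Simonovits [4]. We also use an elementary case of the fact that log-concave laws have controlled negative moments of order less than one; see Guédon [2].

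## 2 Latent Variables and Their Likelihoods

We work in the setting of [8]. The latent variables $X_1,X_2,\dots$ take values in $\{1,\dots,k\}$, $k\ge2$. They are independent and identically distributed (IID) given their chances $\vartheta$, which lie in the closed simplex $\Theta$. An *event* is a set $A$ of categories, and it is *nontrivial* if $0<|A|<k$. For any vector $v$ we write $v_A:=\sum_{j\in A}v_j$.

Each $X_i$ produces a manifest variable $S_i$, discrete or continuous, through a known conditional distribution that may depend on $i$. Given a dataset $\mathbf s=(s_1,\dots,s_n)$, let $\lambda_{ij}$ be the probability or density of $S_i=s_i$ when $X_i=j$. The likelihood is
$$L(\vartheta)=\prod_{i=1}^n\sum_{j=1}^k\lambda_{ij}\vartheta_j .$$
We exclude impossible datasets, for which $L\equiv0$. Then $L$ is continuous and log-concave on $\Theta$, and positive in its interior.

For a categorical $S_i$, the conditional probabilities form its *emission matrix*. A *noisy test* is a binary manifest variable whose emission matrix has no zero entry, and a *noisy dataset* consists of outcomes of noisy tests. Finitely many tests can be merged into one IID observational process, by choosing a test at random and recording the choice.

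**Example 1.** In a clinical trial, the latent category of a patient is one of $00,01,10,11$. The first digit says whether the patient would recover without the treatment, and the second whether the patient would recover with it. A fair coin decides whether the patient is treated. Recovery is then assessed by a diagnostic test with known error probabilities in $(0,\frac12)$. The manifest variable records the coin and the test result, so its $4\times4$ emission matrix is strictly positive. We are interested in the event $A=\{00,11\}$ that the treatment makes no difference to the patient. ◇

We return to this trial in Example 9.

## 3 Restricted sets of priors

Fix $s>0$ and let $\mathcal T$ be the interior of $\Theta$. The IDM consists of the densities
$$dir_{s,t}(\vartheta)\propto\prod_{j=1}^k\vartheta_j^{st_j-1},\qquad t\in\mathcal T.$$
The values recommended in [13] are $s=1$ and $s=2$. Under $dir_{s,t}$, the probability that the next latent outcome lies in $A$ is $t_A$ a priori, and $P_t(A\mid\mathbf s):=\mathbf E_t(\vartheta_A\mid\mathbf s)$ a posteriori.

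Now let $t$ range over a subset $\mathcal T'$ of $\mathcal T$, and denote infima and suprema over $\mathcal T'$ by $\underline P$ and $\overline P$. These do not change if mixtures of the priors are added to the set. By [8, Theorem 2], a prior lower probability of zero remains zero after every noisy dataset. The remedy must therefore keep $\mathcal T'$ away from the whole boundary of $\mathcal T$.

Accordingly, we call $\{dir_{s,t}:t\in\mathcal T'\}$ a *restricted IDM* if $\mathcal T'$ is a compact subset of $\mathcal T$ and $\underline P(A)<\overline P(A)$ for every nontrivial $A$. The last requirement holds whenever $\mathcal T'$ has an interior point. The *worst-case imprecision* of an event is
$$\Delta^*(A):=\sup\big[\overline P(A\mid\mathbf s)-\underline P(A\mid\mathbf s)\big],$$
where the supremum is over all observational processes and all datasets. Thus $\Delta^*(A)=1$ means that, for every $\varepsilon>0$, some dataset produces a posterior interval containing $[\varepsilon,1-\varepsilon]$.

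## 4 Limits of Ruling Out the Extreme Priors

Section 4.1 determines when vacuity can return under an arbitrary restriction. Section 4.2 computes $\Delta^*$ for a common lower bound, and Section 4.3 applies the result to the unrestricted IDM. All proofs are in the appendix.

### 4.1 General restrictions

The restricted models fall into two classes, with no intermediate behaviour.

**Theorem 2.** *Consider a restricted IDM.*

1. *If $s\underline P(Z)\le|Z|-1$ for some nontrivial event $Z$, then $\Delta^*(A)=1$ for every nontrivial event $A$.*

   *More precisely, let $t,t'\in\mathcal T$ satisfy $st_Z\le|Z|-1$ and $t_Z<t'_Z$, and let $\vartheta^0,\vartheta^*\in\Theta$ with $\vartheta^0_Z=0$. Along some sequence of noisy datasets, the posterior of $dir_{s,t}$ converges weakly to the point mass at $\vartheta^0$, and that of $dir_{s,t'}$ to the point mass at $\vartheta^*$.*

2. *If*
$$s\underline P(Z)>|Z|-1\quad\text{for every nontrivial event }Z,\tag{1}$$
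*then $\Delta^*(A)<1$ for every event $A$.*

   *More precisely, there is a constant $C>1$ such that, for every observational process, every dataset and all $t,t'\in\mathcal T'$, the total variation distance between the two posteriors is at most $\min\{1-1/C,\ C\|t-t'\|_1\}$.*

For $|Z|=1$, condition (1) says that the prior lower probabilities are positive. The obstacle found in [8] is thus the first of a family of obstacles, indexed by the size of the event.

The other members of the family arise as follows. Noisy data can determine the proportions within $Z$ while saying little about the total $x=\vartheta_Z$. Such data favour small values of $x$, because there the proportions hardly affect the observations. The prior density of $x$, which behaves like $x^{st_Z-1}$ near zero, is then multiplied by about $x^{-(|Z|-1)}$. The product is integrable exactly when $st_Z>|Z|-1$. When it is not, an ordinary prior is turned into an extreme posterior.

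**Corollary 3.**

1. *A restricted IDM satisfying (1) exists if and only if $s>k(k-2)/(k-1)$. For $s=1$ this means $k=2$, and for $s=2$ it means $k\le3$.*
2. *Let $s\le k-2$. For any two distinct $t,t'\in\mathcal T$, any nontrivial $A$ and any $\varepsilon>0$, some noisy dataset gives $|P_t(A\mid\mathbf s)-P_{t'}(A\mid\mathbf s)|>1-\varepsilon$.*

In these statements the dataset depends on the event. This cannot be avoided: vacuity can return for any chosen event, but not for all events together.

**Theorem 4.** *For every restricted IDM there is $\varepsilon>0$ such that, for every observational process and every dataset, $\overline P(\{j\}\mid\mathbf s)\le1-\varepsilon$ for at least one category $j$.*

### 4.2 An important special case: a common lower bound

Let $0<c<s/k$ and $\mathcal T'=\{t\in\mathcal T: st_j\ge c\text{ for all }j\}$. We call $c$ the *floor* of the model and $r:=s-kc$ its *free mass*. Every nontrivial event has prior imprecision $r/(r+kc)$.

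For $a,b>0$ and real $\gamma$, let
$$m(a,b;\gamma):=\frac{\int_0^1x^{a}(1-x)^{b-1}e^{\gamma x}\,dx}{\int_0^1x^{a-1}(1-x)^{b-1}e^{\gamma x}\,dx}$$
be the mean of an exponentially tilted beta density, and define
$$\Phi_r(a,b):=\sup_{\gamma\in\mathbf R}\big[m(a+r,b;\gamma)-m(a,b+r;\gamma)\big].$$

**Theorem 5.** *Consider the model with floor $c$ and free mass $r$, and put*
$$\kappa:=c-(k-2)\max\{1-c,0\}.$$
*For every nontrivial event $A$,*
$$\Delta^*(A)=\begin{cases}1&\text{if }\kappa\le0,\text{ that is, if }c\le\frac{k-2}{k-1},\\[2pt] \Phi_r(\kappa,c)<1&\text{if }\kappa>0.\end{cases}$$
*If $c\ge1$ or $k=2$, this equals*
$$\Delta^*(A)=\frac r{r+2c}.$$
*In all cases the supremum is approached by noisy datasets.*

This gives a reason for a particular margin. The smallest floor that prevents the return of vacuity for every number of categories is $c=1$, the parameter of Laplace's uniform prior.

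**Example 6.** For a binary variable, $\Delta^*$ equals the prior imprecision. No dataset can widen the interval, however small the floor is.

For $k=3$, $s=2$ and $c=\frac12$, each category has prior interval $[\frac14,\frac12]$. This is far from ignorance, and yet $\Delta^*=1$.

For $k=100$ and $c=r=1$, the prior imprecision is $\frac1{101}$. Data can raise it arbitrarily close to $\frac13$, but not beyond. ◇

### 4.3 The unrestricted IDM with some certain observations

Say that the $i$-th observation *certifies* category $j$ if $\lambda_{ij}>0$ and $\lambda_{ih}=0$ for all $h\ne j$. For categorical manifest variables, [8, Theorem 7] shows that the IDM gives $j$ a positive lower probability exactly when $j$ has been certified. The lower bound obtained there is $1/(n+s)$, which leaves open whether further noisy data can undo the effect of the certain observations.

**Corollary 7.** *Consider the IDM, and suppose that each category has been certified at least $c\ge1$ times. Whatever the other observations are, every event $A$ satisfies*
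$$\overline P(A\mid\mathbf s)-\underline P(A\mid\mathbf s)\le\frac s{s+2c}.$$
*The bound is best possible for every $k$, every integer $c\ge1$ and every nontrivial $A$.*

With $s=1$, one verified case of each category therefore caps the imprecision at $\frac13$ for ever.

## 5 On typical datasets

The results above concern the worst dataset, and one might hope that such datasets do not occur under repeated sampling. For a fixed, strictly positive emission matrix of rank $k$, this is eventually true. The priors of a restricted IDM lie between two fixed positive integrable functions, so the usual consistency argument applies to all of them uniformly. Without the rank condition, the hope is unfounded.

A *chord* is a segment
$$\vartheta(x)=(1-x)\vartheta^0+x\vartheta^1,\qquad0\le x\le1,$$
whose endpoints lie on the boundary of $\Theta$ and whose other points lie in the interior. Let $Z_i:=\{j:\vartheta^i_j=0\}$. The *exponents* of $dir_{s,t}$ at the two endpoints are
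$$\kappa_i:=st_{Z_i}-|Z_i|+1,\qquad i=0,1.$$

**Theorem 8.** *Let the manifest variables be IID and categorical, with strictly positive emission matrix $\Lambda$, and let $\vartheta^*$ be the true chances. Suppose that $\{\vartheta\in\Theta:\Lambda\vartheta=\Lambda\vartheta^*\}$ is a chord and that $\kappa_0<\min\{0,\kappa_1\}$. Then, almost surely, the posterior of $dir_{s,t}$ converges weakly to the point mass at $\vartheta^0$.*

The mechanism is related to the one found by Rousseau and Mengersen [11] for overfitted mixtures, where the Dirichlet parameters decide which part of an unidentified set attracts the posterior. Sensitivity to Dirichlet priors in models like that of Example 1 is discussed by Richardson, Evans and Robins [10]. For sets of priors the consequence is as strong as it could be.

**Example 9.** In the trial of Example 1, suppose that the true recovery rate is $\frac12$ in both arms. The chances compatible with this form the chord
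$$\vartheta_{00}=\vartheta_{11}=x/2,\qquad\vartheta_{01}=\vartheta_{10}=(1-x)/2 .$$
Here $\vartheta_A=x$, $\kappa_0=st_A-1$ and $\kappa_1=s(1-t_A)-1$.

Let $s\le2$. Theorem 8 applies to one endpoint if $t_A<\frac12$, and to the other if $t_A>\frac12$. Hence every restricted IDM with $\underline P(A)<\frac12<\overline P(A)$ satisfies
$$\underline P(A\mid\mathbf s)\to0,\qquad\overline P(A\mid\mathbf s)\to1\qquad\text{almost surely.}$$
A prior interval of $[0.49,0.51]$ becomes vacuous in the limit. ◇

The parameters of this example are special, but at finite sample sizes the effect is stable. For fixed $n$, the posteriors and the law of the data are continuous in $(\Lambda,\vartheta^*)$. So, for every $\varepsilon>0$ and all large $n$, there is an open set of pairs $(\Lambda,\vartheta^*)$ for which the posterior interval contains $[\varepsilon,1-\varepsilon]$ with probability above $1-\varepsilon$. This set depends on $n$, and it includes matrices of full rank.

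## 6 Conclusions

Deleting the extreme priors of the IDM prevents the return of vacuity exactly when condition (1) holds. For binary variables this is automatic. For many categories it requires a prior strength of about $k$, far more than is normally regarded as weak. Corollary 7 offers an alternative that keeps near-ignorance, at the price of one certain observation of each category.

Two directions seem worth pursuing. The first is to compute the worst-case imprecision for a prescribed emission matrix and sample size. The second is to find the analogue of (1) for sets of priors outside the Dirichlet family.

## Appendix A. Technical preliminaries

We write $\alpha=st$ and $p_\alpha(\vartheta)=\prod_j\vartheta_j^{\alpha_j-1}$. The relations $\lesssim$ and $\asymp$ hide positive constants. In this appendix they depend only on $\alpha$ and on the chord.

**Lemma 10.** *Let $Q$ be a convex polynomial of degree at most two on $\Theta$. There is a sequence of noisy datasets along which the posterior of every prior converges in total variation to its posterior under the likelihood $e^{-Q}$.*

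**Proof.** An affine function that is positive on $\Theta$ is a multiple of $\sum_j\lambda_j\vartheta_j$ with all $\lambda_j\in(0,1)$. This is the likelihood of one outcome of a noisy test. Write $Q=-\ell_0+\sum_{i\ge1}\ell_i^2$ with affine $\ell_i$. For large $n$,
$$(1+\ell_0/n)^n\prod_{i\ge1}(1-\ell_i/\sqrt n)^n(1+\ell_i/\sqrt n)^n$$
is therefore proportional to the likelihood of a noisy dataset. It converges uniformly to $e^{-Q}$, which is bounded away from zero. ∎

Given a chord, choose affine coordinates $(x,z)\in\mathbf R\times\mathbf R^{k-2}$ on the affine hull of $\Theta$ in which $\vartheta(x)=(x,0)$. Put
$$w_\alpha(x):=p_\alpha(\vartheta(x))\asymp x^{\kappa_0-1}(1-x)^{\kappa_1-1},$$
and define finite measures on $\Theta$ by
$$d\mu_\delta:=(\pi\delta^2)^{-(k-2)/2}\,e^{-|z|^2/\delta^2}\,p_\alpha\,dx\,dz .$$

**Lemma 11.** *The following statements hold as $\delta\to0$.*

1. *If $f$ is continuous on $\Theta$ and vanishes near each endpoint whose exponent is not positive, then $\int f\,d\mu_\delta\to\int_0^1f(\vartheta(x))w_\alpha(x)\,dx$.*
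2. *We have $\mu_\delta\{x\le\frac12\}\lesssim\delta^{\min\{\kappa_0,0\}}\log(1/\delta)$, and every neighbourhood of $\vartheta^0$ eventually has mass $\gtrsim\delta^{\kappa_0}$. The symmetric statements hold at $\vartheta^1$.*

**Proof.** For $k=2$ there is no variable $z$, both exponents are positive, and the statements are immediate. Let $k\ge3$ and $d\nu=p_\alpha\,dx\,dz$. Let $B(v,h)$ be the ball in $\Theta$ with centre $v\in\Theta$ and radius $h\le1$ in the maximum norm. We claim that
$$\nu(B(v,h))\asymp h^{k-1}\prod_j(v_j+h)^{\alpha_j-1}.\tag{2}$$

Suppose $h\le1/(2k)$. Choose $i$ with $v_i\ge1/k$, and use the other components as coordinates. On the ball we have $\vartheta_i\asymp1$. The ball lies between the coordinate boxes of half-widths $h/k$ and $h$, both intersected with the nonnegative orthant. So (2) follows from
$$\int_{\max\{v_j-h,0\}}^{v_j+h}y^{\alpha_j-1}dy\asymp h(v_j+h)^{\alpha_j-1}.$$
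For larger $h$, both sides of (2) are $\asymp1$.

In particular, for $0\le x\le\frac12$,
$$\nu(B(\vartheta(x),h))\asymp h^{k-1}(x+h)^{\kappa_0-1}.\tag{3}$$
On $B(\vartheta^0,\delta)$ the Gaussian factor is bounded below, so (3) gives the lower bound of statement 2.

For $j\in Z_0$, the function $\vartheta_j$ is $x\vartheta^1_j$ plus a linear function of $z$, and $\vartheta^1_j>0$. Hence $x\ge-C|z|$ on $\Theta$. For $\rho\le\frac12$, the set $\{x\le\rho,\ |z|\le h\}$ is thus covered by balls of radius $C'h$ centred at $\vartheta(ih)$, $0\le i\le\lfloor\rho/h\rfloor$. By (3),
$$\nu\{x\le\rho,\ |z|\le h\}\lesssim h^{k-2+\kappa_0}\sum_{i=1}^{\lfloor\rho/h\rfloor+1}i^{\kappa_0-1}\lesssim h^{k-2}G(h).$$
Here $G(h)$ is $(\rho+h)^{\kappa_0}$, $\log(2+1/h)$ or $h^{\kappa_0}$, according as $\kappa_0$ is positive, zero or negative. The bound also holds when $C'h>1$, because $\nu$ is finite and $k-2+\kappa_0>0$.

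Since $e^{-|z|^2/\delta^2}=\int_0^\infty\mathbf 1\{|z|\le\delta y\}\,2ye^{-y^2}dy$, we obtain
$$\mu_\delta\{x\le\rho\}\lesssim\int_0^\infty y^{k-1}e^{-y^2}G(\delta y)\,dy\lesssim G(\delta).\tag{4}$$
This completes statement 2.

For statement 1, note that $\mu_\delta\{|z|>h\}\to0$ for each fixed $h$. For small $h$, the set $\{\rho\le x\le1-\rho,\ |z|\le h\}$ is compact and interior to $\Theta$. On it $fp_\alpha$ is continuous, so its contribution converges to $\int_\rho^{1-\rho}f(\vartheta(x))w_\alpha(x)dx$. An end with $\kappa_i>0$ contributes at most $O(\rho^{\kappa_i})$ in the limit, by (4). An end with $\kappa_i\le0$ contributes nothing when $\rho$ and $h$ are small, since $f$ vanishes there. Now let $\rho\to0$. ∎

The next lemma shows that exponential likelihoods are the worst ones on an interval. By the *mean* of a nonnegative function we understand the mean of the density proportional to it. Multiplying by a nondecreasing function cannot decrease the mean.

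**Lemma 12.** *Let $a,b,r>0$, and put $p=x^{a+r-1}(1-x)^{b-1}$ and $q=x^{a-1}(1-x)^{b+r-1}$. Let $R\ge0$ be bounded and log-concave on $[0,1]$, with positive integral. Then the means $u$ of $pR$ and $l$ of $qR$ satisfy $u-l\le\Phi_r(a,b)$.*

**Proof.** The functions $\sup_yR(y)e^{-n|x-y|}$ are positive, continuous and log-concave, and converge boundedly to $R$ almost everywhere. So we may assume that $R$ is positive and continuous.

Suppose that $u-l>\Phi_r(a,b)$. Let $l_\gamma\le u_\gamma$ be the means of $qe^{\gamma x}$ and $pe^{\gamma x}$. Their midpoint moves continuously from $0$ to $1$ as $\gamma$ ranges over $\mathbf R$. Choose $\gamma$ so that it equals $(l+u)/2$. Then $l<l_\gamma\le u_\gamma<u$.

Put $F=Re^{-\gamma x}$ and, for $\omega\in[0,1]$,
$$g_\omega=\big[(1-\omega)(x-u)p+\omega(l-x)q\big]e^{\gamma x}.$$
By construction,
$$\int g_\omega<0,\qquad\int Fg_\omega=0.\tag{5}$$

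On $[l,u]$ we have $g_\omega\le0$. The function
$$\frac{|x-u|\,p}{|x-l|\,q}=\frac{|x-u|}{|x-l|}\Big(\frac x{1-x}\Big)^r$$
increases strictly from $0$ to $\infty$ on each of $(0,l)$ and $(u,1)$. Let $x_-(\omega)\in[0,l]$ and $x_+(\omega)\in[u,1]$ be the points where it equals $\omega/(1-\omega)$. Then $g_\omega\le0$ on $I_\omega=[x_-,x_+]$ and $g_\omega\ge0$ outside. The endpoints are continuous in $\omega$, with $I_0=[0,u]$ and $I_1=[l,1]$.

Since $\log F$ is concave, we can choose $\omega$ and $\rho>0$ such that $F\ge\rho$ on $I_\omega$ and $F\le\rho$ outside:

- If $F(0)\ge F(u)$, take $\omega=0$ and $\rho=F(u)$.
- If $F(l)\le F(1)$, take $\omega=1$ and $\rho=F(l)$.
- Otherwise, by continuity, $F(x_-)=F(x_+)$ for some $\omega$. Take this common value as $\rho$.

Then $(F-\rho)g_\omega\le0$, so $\int Fg_\omega\le\rho\int g_\omega$. This contradicts (5). ∎

**Lemma 13.** *Let $r>0$.*

1. *$\Phi_r(c,c)=r/(r+2c)$ for all $c>0$.*
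2. *If $a+b=a_0+b_0$ and $0<a_0\le\min\{a,b\}$, then $\Phi_r(a,b)\le\Phi_r(a_0,b_0)$.*

**Proof.** Fix $N>0$ and write $m_y(\gamma)=m(y,N-y;\gamma)$ for $0<y<N$. The derivative $m_y'$ is the variance of the tilted density. The derivative of $x^y(1-x)^{N-y}e^{\gamma x}$ integrates to zero over $[0,1]$, which gives
$$\gamma m_y'=\gamma m_y(1-m_y)+y-Nm_y.\tag{6}$$
The substitution $x\mapsto1-x$ shows that the difference defining $\Phi_r$ is unchanged when $(a,b,\gamma)$ is replaced by $(b,a,-\gamma)$. In both statements it therefore suffices to bound this difference for $\gamma\ge0$.

For statement 1, take $N=2c+r$ and $d=m_{c+r}-m_c\ge0$. The sum $m_{c+r}+m_c$ equals $1$ at $\gamma=0$ and increases with $\gamma$. By (6),
$$\big(\gamma^N(d-r/N)\big)'=\gamma^N d\,(1-m_{c+r}-m_c)\le0 .$$
Hence $d\le r/N=d(0)$.

For statement 2, take $N=a+b+r$. We first show that $m_y(\gamma)$ is concave in $y$ when $\gamma\ge0$. Let $y=(y_1+y_2)/2$, $\bar m=(m_{y_1}+m_{y_2})/2$ and $d=m_y-\bar m$. By (6) and the concavity of $x(1-x)$,
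$$\gamma d'\ge\big[\gamma(1-m_y-\bar m)-N\big]d .$$
So $\gamma^Nd(\gamma)\exp\big(-\int_0^\gamma(1-m_y-\bar m)\big)$ is nondecreasing. It vanishes at $0$, whence $d\ge0$. As $m_y$ is continuous in $y$, it is concave. Since $a\ge a_0$, this gives
$$m_{a+r}-m_a\le m_{a_0+r}-m_{a_0}\le\Phi_r(a_0,b_0).\qquad∎$$

Finally, we quote the localization lemma [5]; see also [4, Theorem 2.1].

**Theorem 14 (Lovász and Simonovits).** *Let $g_1,g_2$ be lower semicontinuous integrable functions on $\mathbf R^d$ with positive integrals. There are points $v,v'\in\mathbf R^d$ and an affine function $\ell:[0,1]\to[0,\infty)$ such that*
$$\int_0^1\ell(y)^{d-1}g_i((1-y)v+yv')\,dy>0,\qquad i=1,2.$$

## Appendix B. Proofs of the main results

**Proof of Theorem 2, statement 1.** We begin with the precise statement. The set of pairs $(\vartheta^0,\vartheta^*)$ for which it holds is closed, by a diagonal argument. We may therefore assume that the zero set of $\vartheta^0$ is exactly $Z$, that $\vartheta^*$ is interior, and that the ratios $\vartheta^*_j/\vartheta^0_j$, $j\notin Z$, are distinct.

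The ray from $\vartheta^0$ through $\vartheta^*$ then leaves $\Theta$ at a point $\vartheta^1$ with a single zero component. On this chord both priors have a positive exponent at $\vartheta^1$. Their exponents at $\vartheta^0$ satisfy $\kappa_0\le0$ and $\kappa_0<\kappa_0'$.

Let $\mu_\delta,\mu'_\delta$ be the measures of Lemma 11 for $t,t'$, with total masses $M_\delta,M'_\delta$. By Lemma 11.1, both have bounded mass outside any neighbourhood of $\vartheta^0$. Also $M_\delta\to\infty$, because $w_\alpha$ is not integrable at $0$. There is $\eta\in(0,\frac12)$ such that
$$M'_\delta\le M_\delta^{1-2\eta}\quad\text{for all small }\delta.\tag{7}$$
Indeed, if $\kappa_0=0$, then $\kappa_0'>0$ and $M'_\delta$ is bounded. If $\kappa_0<0$, then $\kappa_0<\min\{\kappa_0',0\}$ and (7) follows from Lemma 11.2.

Define
$$Q(\vartheta)=(1-\eta)\frac{\|\vartheta-\vartheta^*\|_2^2}{\|\vartheta^0-\vartheta^*\|_2^2},\qquad\varphi_\delta=M_\delta^{-Q}.$$
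For small $\delta$ we have $\varphi_\delta\le1$, and Lemma 10 applies to the likelihood $\varphi_\delta e^{-|z|^2/\delta^2}$. The two posteriors under this likelihood are proportional to $\varphi_\delta\mu_\delta$ and $\varphi_\delta\mu'_\delta$. It suffices to find their limits as $\delta\to0$.

Let $O$ be any neighbourhood of $\vartheta^0$ small enough that $1-\frac32\eta\le Q\le1-\frac12\eta$ on it. Then
$$\int_O\varphi_\delta\,d\mu_\delta\ge M_\delta^{-1+\eta/2}\mu_\delta(O)\to\infty,$$
while the integral outside $O$ stays bounded. So the first posterior converges to the point mass at $\vartheta^0$.

Now fix $0<\sigma<\eta/2$. By (7), the integral of $\varphi_\delta$ against $\mu'_\delta$ over $O$ is at most $M_\delta^{-\eta/2}$. Over $\{Q\ge\sigma\}\setminus O$ it is at most a constant times $M_\delta^{-\sigma}$. Over $\{Q<\sigma/2\}$ it is eventually at least a positive constant times $M_\delta^{-\sigma/2}$, by Lemma 11.1. Hence the second posterior gives $\{Q<\sigma\}$ a probability tending to one. Since $\sigma$ is arbitrary, it converges to the point mass at $\vartheta^*$.

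Finally, suppose that $s\underline P(Z)\le|Z|-1$. Choose $t,t'\in\mathcal T'$ attaining $\underline P(Z)$ and $\overline P(Z)$. Given a nontrivial $A$, take $j\notin Z$, and take $i$ such that exactly one of $i,j$ lies in $A$. Let $\vartheta^0$ and $\vartheta^*$ be the vertices of $\Theta$ corresponding to $j$ and $i$. One posterior probability of $A$ then tends to $0$ and the other to $1$. ∎

**Proof of Theorem 2, statement 2.** By (1), there is $\eta\in(0,1)$ such that $|Z|-st_Z\le1-\eta$ for all $t\in\mathcal T'$ and all proper subsets $Z$, including the empty one. The constants below depend only on $k$, $s$ and $\eta$.

Let $\mu$ be the probability measure on $\Theta$ with density proportional to $L$. Let $Y_j$ be $\vartheta_j$ divided by its median under $\mu$. Marginals of log-concave functions are log-concave [9], so $y\mapsto\mu(Y_j>y)$ is log-concave. It equals $1$ at $0$ and $\frac12$ at $1$. It is therefore at least $2^{-y}$ on $[0,1]$ and at most $2^{-y}$ on $[1,\infty)$. Put
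$$U=\max\{1,Y_1^{-1},\dots,Y_k^{-1}\},\qquad V=\max\{1,Y_1,\dots,Y_k\}.$$
For $y\ge1$ we obtain
$$\mu(U>y)\le k/y,\qquad\mu(V>y)\le k2^{-y}.\tag{8}$$

The posterior of $dir_{s,t}$ has density $W_t/\mathbf E_\mu W_t$ with respect to $\mu$, where $W_t=\prod_jY_j^{\alpha_j-1}$. We claim that
$$\underline W:=U^{-s}V^{-k}\ \le\ W_t\ \le\ kU^{1-\eta}V^s=:\overline W.\tag{9}$$
The lower bound follows by bounding each factor separately. For the upper bound, fix $\vartheta$ and choose $i$ with $\vartheta_i\ge1/k$, so that $Y_i\ge1/k$. The factors with $\alpha_j\ge1$ contribute at most $V^s$. The $i$-th factor is at most $k$ if $\alpha_i<1$. The remaining factors are indexed by the proper subset $Z=\{j\ne i:\alpha_j<1\}$, and contribute at most $U^{|Z|-\alpha_Z}\le U^{1-\eta}$.

By (8), $U$ has uniformly bounded moments of every order below one, and $V$ of every order. Hölder's inequality gives
$$\mathbf E_\mu\big[\overline W(1+\log(UV))\big]\le C_1 .$$
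Also, $U,V\le4k$ with probability at least $\frac12$, so $\mathbf E_\mu\underline W\ge1/C_2$.

By (9), all the posteriors dominate the measure $\underline W\mu/C_1$, whose mass is at least $1/(C_1C_2)$. Their mutual distances are thus at most $1-1/(C_1C_2)$. Since $0\le\vartheta_A\le1$, the same number bounds $\Delta^*(A)$.

Moreover,
$$|W_t-W_{t'}|\le\overline W\,|\log W_t-\log W_{t'}|\le s\|t-t'\|_1\overline W\log(UV).$$
The distance between the two posteriors is at most $\mathbf E_\mu|W_t-W_{t'}|/\mathbf E_\mu W_t\le sC_1C_2\|t-t'\|_1$. ∎

**Proof of Corollary 3.** Every $t$ has a component $t_j\ge1/k$. For the complement $Z$ of $\{j\}$, condition (1) requires $s(k-1)/k>k-2$. Conversely, this inequality implies $sq/k>q-1$ for $1\le q\le k-1$. Then (1) holds for a small closed ball around the uniform vector.

For statement 2, choose $j$ with $t_j>t'_j$ and let $Z$ be the complement of $\{j\}$. Then $t_Z<t'_Z$ and $st_Z\le k-2=|Z|-1$. Apply Theorem 2.1 with two vertices, as at the end of its proof. ∎

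**Proof of Theorem 4.** Normalize $L$ to have maximum $1$, attained at $v^0$. Put
$$K_j=\{\vartheta\in\Theta:\vartheta_j\ge1-2\varepsilon\},\qquad\Theta_0=\{\vartheta\in\Theta:\min_j\vartheta_j\ge1/(2k)\}.$$
Let $v^j$ maximize $L$ on $K_j$, and let $H=\max_j(-\log L(v^j))$. If $\varepsilon$ is small in terms of $k$, the convex hull of $v^1,\dots,v^k$ contains $\Theta_0$. By log-concavity, $L\ge e^{-H}$ on $\Theta_0$.

Let $h=1/(1+H)$. Again by log-concavity, $L\ge e^{-1}$ on $(1-h)v^0+h\Theta_0$. This set has volume proportional to $h^{k-1}$, and on it $p_\alpha\ge(h/2k)^s$. The normalizing constants of the priors are bounded below on the compact set $\mathcal T'$. Hence
$$\int L\,dir_{s,t}\ge C^{-1}(1+H)^{-(k-1+s)}\qquad(t\in\mathcal T'),$$
with $C$ independent of $L$ and $\varepsilon$.

Let $j$ attain $H$, and suppose that $P_t(\{j\}\mid\mathbf s)>1-\varepsilon$ for some $t\in\mathcal T'$. By Markov's inequality, $K_j$ has posterior probability at least $\frac12$, so
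$$\int L\,dir_{s,t}\le2e^{-H}\int_{K_j}dir_{s,t}.$$
The function $e^H(1+H)^{-(k-1+s)}$ has a positive minimum on $[0,\infty)$. The two displays thus bound the prior probability of $K_j$ below by a positive constant independent of $L$ and $\varepsilon$. But this probability tends to zero with $\varepsilon$, uniformly on $\mathcal T'$. For small $\varepsilon$ we have a contradiction. ∎

**Proof of Theorem 5.** Here $s\underline P(Z)=c|Z|$, so (1) is equivalent to $c>(k-2)/(k-1)$, that is, to $\kappa>0$. Theorem 2 settles the case $\kappa\le0$, and shows that $\Delta^*(A)<1$ otherwise. Assume $\kappa>0$.

*Lower bound.* Choose $i\in A$ and $j\notin A$, and consider the two priors that put all the free mass on $i$ and on $j$, respectively.

If $c<1$, take a chord from the vertex $j$ to a point near the vertex $i$ whose only zero component is the $j$-th. If $c\ge1$, take the chord with $\vartheta_i=\sigma x$, $\vartheta_j=\sigma(1-x)$ and the other components constant, where $\sigma$ is close to $1$. (For $k=2$ the chord is $\Theta$ itself.)

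In both cases $\vartheta_A(x)$ is affine with slope as close to $1$ as we wish, and the two functions $w_\alpha$ are proportional to
$$x^{\kappa+r-1}(1-x)^{c-1}\qquad\text{and}\qquad x^{\kappa-1}(1-x)^{c+r-1}.$$
Use the likelihood $e^{\gamma x-|z|^2/\delta^2}$ and let $\delta\to0$. By Lemma 11.1, the difference between the two posterior probabilities of $A$ tends to that slope times $m(\kappa+r,c;\gamma)-m(\kappa,c+r;\gamma)$. By Lemma 10, noisy datasets give $\Delta^*(A)\ge\Phi_r(\kappa,c)$.

*Upper bound.* Fix a dataset. Let $\alpha,\beta$ be the parameters of two priors in the model, and let $u>l$ lie strictly between their posterior probabilities of $A$, the one under $\alpha$ being the larger. The functions
$$(\vartheta_A-u)p_\alpha L\qquad\text{and}\qquad(l-\vartheta_A)p_\beta L$$
have positive integrals over $\Theta$. For small $h>0$, this remains true after multiplication by the log-concave cutoff
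$$\chi=\min\big\{1,\max\{0,\ h^{-1}\min_j\vartheta_j-1\}\big\}.$$
The products, extended by zero, are continuous with compact support on the affine hull of $\Theta$.

Apply Theorem 14. The resulting segment meets the interior of $\Theta$. It is not a single point, because the two functions are never both positive. Its line therefore cuts $\Theta$ in a chord, which we orient so that $\vartheta_A(x)$ has slope in $[0,1]$.

Let $R(x)$ be $\ell^{k-2}L\chi$ on the segment and zero elsewhere. It is bounded and log-concave, with compact support in $(0,1)$. The expectation of $\vartheta_A(x)$ exceeds $u$ under $w_\alpha R$ and is below $l$ under $w_\beta R$. Hence
$$u-l<\operatorname{mean}(w_\alpha R)-\operatorname{mean}(w_\beta R).$$

Put $w=\prod_j\vartheta_j(x)^{c-1}$. Each $\vartheta_j(x)$ is affine and nonnegative on $[0,1]$, so its logarithmic derivative lies in $[-1/(1-x),1/x]$. The numbers $\alpha_j-c$ are nonnegative with sum $r$, and so are the $\beta_j-c$. Therefore $x^rw/w_\alpha$ is nondecreasing and $(1-x)^rw/w_\beta$ is nonincreasing. It follows that
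$$u-l<\operatorname{mean}(x^rwR)-\operatorname{mean}((1-x)^rwR).\tag{10}$$

Next we write $w$ as $x^{a-1}(1-x)^{b-1}$ times a log-concave function.

- Let $c\ge1$. One component of the chord is proportional to $x$ and another to $1-x$, and the remaining factors of $w$ are log-concave. Take $a=b=c=\kappa$.
- Let $c<1$, and let $q$ be the number of strictly increasing components, so that $1\le q\le k-1$. For these components $x/\vartheta_j(x)$ is concave, and for the others $(1-x)/\vartheta_j(x)$ is concave. The product of these $k$ ratios, raised to the power $1-c$, is log-concave. Take $a=1-q(1-c)$ and $b=1-(k-q)(1-c)$.

In both cases $a+b=\kappa+c$ and $\min\{a,b\}\ge\kappa$. By (10), Lemma 12 and Lemma 13.2,
$$u-l<\Phi_r(a,b)\le\Phi_r(\kappa,c).$$
This proves the upper bound. If $c\ge1$ or $k=2$, then $\kappa=c$, and Lemma 13.1 gives the closed form. ∎

**Proof of Corollary 7.** Set aside $c$ certifying observations for each category. Their likelihood is proportional to $\prod_j\vartheta_j^c$, and it turns the parameters $st_j$ into $c+st_j$. As $t$ ranges over $\mathcal T$, these parameters are dense in those of the model with floor $c$ and free mass $s$. Posterior probabilities are continuous in the parameters. Both claims follow by applying Theorem 5 to the remaining observations. ∎

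**Proof of Theorem 8.** Put $\xi=\Lambda\vartheta$ and $\xi^*=\Lambda\vartheta^*$. In the coordinates of the chord, $\xi-\xi^*$ is a linear function of $z$ alone. It is injective, since otherwise an interior point of the chord could be moved off the chord without changing $\xi$.

The components of $\xi$ are bounded away from zero. So the Kullback–Leibler divergence satisfies $D(\xi^*\|\xi)\asymp|z|^2$, and $|\log(\xi_h/\xi_h^*)|\lesssim|z|$, with constants that now also depend on $\Lambda$. If the manifest outcome $h$ occurs $n_h$ times, then
$$\log\frac{L(\vartheta)}{L(\vartheta^*)}=-nD(\xi^*\|\xi)+\sum_h(n_h-n\xi^*_h)\log\frac{\xi_h}{\xi^*_h}.$$
By the law of the iterated logarithm, the last sum is almost surely $O(|z|\sqrt{n\log\log n})$, uniformly on $\Theta$. The arithmetic–geometric mean inequality then gives a constant $C$ such that, almost surely for large $n$,
$$(\log n)^{-C}e^{-Cn|z|^2}\le\frac{L(\vartheta)}{L(\vartheta^*)}\le(\log n)^Ce^{-n|z|^2/C}\qquad\text{on }\Theta.$$

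Apply Lemma 11 to both bounds, with $\delta\asymp n^{-1/2}$. The posterior odds against any fixed neighbourhood of $\vartheta^0$ are at most a constant times
$$(\log n)^{2C+1}\,n^{-(\min\{0,\kappa_1\}-\kappa_0)/2},$$
which tends to zero. ∎
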